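# Latent correlations of mixed variables under an elliptical copula with an unknown generator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based estimators of latent correlations among continuous, truncated, ordinal, and binary variables invert bridge functions derived under a Gaussian copula. They can be inconsistent under other elliptical copulas. We determine which latent correlations remain identified when the copula is elliptical and its generator is unknown, assuming only that the radial variable is positive and has unbounded support. Exactly six of the ten pairings of the four types always identify their latent correlation: a continuous variable with a variable of any type, and a truncated variable with a truncated or ordinal one. Suppose further that one continuous variable has nonzero latent correlation with some variable other than a balanced binary one. Then the generator is identified up to scale, and so all bridge functions and the whole correlation matrix are identified. Under this condition we give a rank-based estimator that is strongly consistent in fixed dimension. In contrast, when all variables are binary or ordinal and come from the Gaussian model, no latent correlation is identified within the elliptical class, for almost all cutoffs.

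**KEYWORDS**
bridge function, elliptical copula, identifiability, Kendall's $\tau$, mixed data

## 1 | INTRODUCTION

A single biomedical study may record expression levels, zero-inflated abundances, genotypes, and disease indicators. A common way to put these measurements on one scale is to regard each as a monotone function of a latent variable and to estimate the latent correlation matrix. The latent vector is usually assumed to be Gaussian. However, if some subjects are more variable than others, a scale mixture of Gaussian vectors, or more generally an elliptical vector, is a more natural model. Its generator is rarely known.

The Gaussian theory is well developed. Fan *et al.* (2017) related Kendall's $\tau$ to the latent correlation by bridge functions for binary and continuous variables. Quan *et al.* (2018) added three-level variables, and Yoon *et al.* (2020) added truncated ones. Liu *et al.* (2022, Theorem 2 and Proposition 2) gave bridge functions between a three-level ordinal variable and each of the four types, and showed that they are invertible; see also Huang *et al.* (2021). Dey and Zipunnikov (2022) removed the restriction to three levels. Göbler *et al.* (2022) handled arbitrary numbers of levels through polychoric and polyserial correlations. All these results assume a Gaussian copula.

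For two continuous variables that assumption is unnecessary, because the same bridge function holds for every elliptical copula (Lindskog *et al.*, 2003). This fact underlies the transelliptical methods of Han and Liu (2017). Less is known when there are ties. Kukuk (1998) and Jin and Yang-Wallentin (2017) studied the bias of the polychoric correlation under nonnormal latent laws. Cheng *et al.* (2025) considered identification for specified elliptical families, and Nasri and Rémillard (2023) for copulas with finitely many parameters. Moss and Grønneberg (2023) computed partial identification sets without assuming ellipticity. The closest work on an unknown generator is by Derumigny and Fermanian (2022), who identified it from the copula density under smoothness conditions. For a pair containing an ordinal variable, that density is not available, since the copula is seen only along finitely many lines.

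In this paper, we extend the invertibility result of Liu *et al.* (2022) from one known generator to an unknown generator with unbounded radial support. No density, moment, or tail regularity condition is imposed. First, we classify the ten pairings of variable types. The ordinal–continuous and ordinal–truncated correlations are always identified by the pair alone, whereas the ordinal–binary and ordinal–ordinal correlations are not. Second, we show that a single continuous variable identifies the generator, and hence the remaining correlations, provided that it is correlated with a variable other than a balanced binary one. Under that condition we also construct a consistent estimator.

Section 2 presents the model and the results. Section 3 gives three exact examples, and Section 4 discusses what remains open. The proofs are in the Supporting Information at the end of the paper.

## 2 | METHODOLOGY

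We observe $\boldsymbol X=(X_1,\dots,X_p)^T$, $p\ge2$, generated by

$$X_j=h_j(Z_j),\qquad \boldsymbol Z=\xi\,\boldsymbol R^{1/2}\boldsymbol U. \tag{1}$$

Here each $h_j$ is nondecreasing and nonconstant, $\boldsymbol R$ is a positive definite correlation matrix, and $\boldsymbol U$ is uniform on the unit sphere. The radial variable $\xi>0$ is independent of $\boldsymbol U$ and has unbounded support. We call (1) the latent mixed elliptical copula (LMEC) model. The Gaussian model is the case $\xi^2\sim\chi^2_p$.

Each pair $(Z_j,Z_k)$ is distributed as $(W\cos\Theta,\,W\cos(\Theta-\alpha))$, where $\alpha=\arccos R_{jk}$, the angle $\Theta$ is uniform, and $W$ is independent of $\Theta$. The law $\nu$ of $W$ is the same for all pairs, and we call it the *generator*. It belongs to the class $\mathcal V$ of laws on $(0,\infty)$ with unbounded support. The common survival function $S(x)=\mathbb P(Z_j>x)$ satisfies

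$$S(x)=1-S(-x)=\frac1\pi\int_{s>x}\arccos(x/s)\,\nu(ds),\qquad x\ge0. \tag{2}$$

It is continuous and strictly decreasing. It determines $\nu$, because the characteristic function of a spherical vector is determined by that of one coordinate. Rescaling $W$ does not change the copula.

We call $c$ a *cutoff* of $X_j$ if $h_j(z)<h_j(z')$ whenever $z<c<z'$. The variable $X_j$ is

- *continuous* if every real number is a cutoff;
- *truncated* if its cutoffs form a half-line $[\Delta,\infty)$;
- *ordinal* if it has finitely many cutoffs, and at least two;
- *binary* if it has exactly one cutoff.

A binary variable is *balanced* if each of its values has probability $1/2$, that is, if its cutoff is $0$.

### 2.1 | Bridge functions for a given generator

Let $\tau_{jk}=\mathbb E\{\operatorname{sign}(X_j'-X_j)\operatorname{sign}(X_k'-X_k)\}$, where $\boldsymbol X'$ is an independent copy of $\boldsymbol X$. For a fixed generator and fixed marginal laws, the bridge function is defined by $\tau_{jk}=F_{jk}(R_{jk})$. We first recall what is known.

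**Theorem 1.** *(a) (Fan et al., 2017; Quan et al., 2018; Yoon et al., 2020; Liu et al., 2022; Dey and Zipunnikov, 2022) In the Gaussian model, $F_{jk}$ is strictly increasing for every pairing of the four types.*

*(b) (Lindskog et al., 2003) If $X_j$ and $X_k$ are continuous, then $F_{jk}(\rho)=(2/\pi)\arcsin\rho$ for every generator.*

A single formula covers all generators and all types. Let $a_j^-(z)$ and $a_j^+(z)$ be the infimum and supremum of $\{z':h_j(z')=h_j(z)\}$. Let $G_\rho(x,y)=\mathbb P(Z_j>x,Z_k>y)$ when $R_{jk}=\rho$.

**Proposition 1.** *In the LMEC model,*

$$F_{jk}(\rho)=\sum_{e,e'\in\{-,+\}}\mathbb E_\rho\,G_\rho\{a_j^{e}(Z_j),a_k^{e'}(Z_k)\}-1, \tag{3}$$

*where*

$$G_\rho(x,y)=\min\{S(x),S(y)\}-\frac1{2\pi}\int_0^{\arccos\rho}\mathbb P\big(W^2\sin^2\theta>x^2-2xy\cos\theta+y^2\big)\,d\theta, \tag{4}$$

*and the integral is omitted if $x$ or $y$ is infinite. The function $F_{jk}$ is continuous and strictly increasing on $(-1,1)$.*

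Proposition 1 assembles familiar ideas. Equation (4) is the elliptical form of the identity of Plackett (1954), and the monotonicity reflects the concordance ordering (Joe, 1990; Nešlehová, 2007). With ties, however, $F_{jk}$ depends on $\nu$. The main question is whether the data can separate $\nu$ from $\boldsymbol R$.

### 2.2 | Identification with an unknown generator

**Theorem 2.** *Suppose that two LMEC models, with parameters $(\boldsymbol R,\nu,\boldsymbol h)$ and $(\widetilde{\boldsymbol R},\tilde\nu,\tilde{\boldsymbol h})$, give $(X_j,X_k)$ the same distribution, where $j\ne k$.*

*(a) If $X_j$ is continuous, or if $X_j$ is truncated and $X_k$ has at least two cutoffs, then $R_{jk}=\widetilde R_{jk}$.*

*(b) If $X_j$ is continuous, $X_k$ is not a balanced binary variable, and $R_{jk}\ne0$, then $\tilde\nu$ is a rescaling of $\nu$.*

*(c) If the conditions in (b) hold and the two models give the whole vector $\boldsymbol X$ the same distribution, then they have the same bridge functions and $\boldsymbol R=\widetilde{\boldsymbol R}$.*

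Theorem 2 uses the joint distribution of the pair, and not only its Kendall's $\tau$. Write $C_{\rho,\nu}$ for the bivariate copula. Parts (a) and (b) show that one section $u\mapsto C_{\rho,\nu}(u,v)$, at any level $v\in(0,1)$ other than $1/2$, determines $\rho$. It also determines $\nu\in\mathcal V$ up to scale when $\rho\neq0$. For example, one expression level that is correlated with one three-level genotype identifies all genotype–genotype correlations.

The idea of the proof is that two cutoffs of $X_k$ serve as a ruler for the latent scale of $X_j$. Moving from one cutoff to the other changes a joint tail probability. When $R_{jk}\ne0$, the shift of the threshold for $Z_j$ that cancels this change is bounded away from zero and infinity, whatever the generator. The latent scales of two competing models are therefore comparable, and a comparison principle then forces the correlations to agree.

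The list of pairings in Theorem 2(a) cannot be enlarged.

**Theorem 3.** *(a) Let all $p$ variables be binary or ordinal, with given numbers of levels, and fix a positive definite correlation matrix $\boldsymbol R_0$. For Lebesgue-almost every choice of cutoffs, $\boldsymbol R_0$ has a neighborhood with the following property. For every correlation matrix $\boldsymbol R$ in it, there is a smooth positive density of $\xi$ under which (1) has exactly the distribution of the Gaussian model with matrix $\boldsymbol R_0$.*

*(b) There are two bivariate LMEC models with different latent correlations that give the same distribution to a truncated variable and a balanced binary variable.*

Table 1 collects the conclusions for pairs.

**TABLE 1** Does the distribution of the pair always determine its latent correlation in the LMEC model?

| | Continuous | Truncated | Ordinal | Binary |
|---|---|---|---|---|
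| Continuous | Yes (known) | Yes | Yes | Yes |
| Truncated | | Yes | Yes | No |
| Ordinal | | | No | No |
| Binary | | | | No |

### 2.3 | A rank-based estimator

Suppose that $X_1$ is continuous, and fix $t$ such that $v=\mathbb P(X_2>t)\notin\{0,1/2,1\}$. Such a $t$ exists unless $X_2$ is balanced binary. Given $n$ independent observations, we fit one section of the copula and then invert the fitted bridge functions.

**ALGORITHM 1** Estimation of $\boldsymbol R$ with an unknown generator

1. Let $\hat v$ be the fraction of observations with $X_{i2}>t$. Let $\widehat C(u)$ be the fraction for which $X_{i2}>t$ and $X_{i1}$ is among the $\lfloor nu\rfloor$ largest values.
2. Choose $(\hat\rho,\hat\nu)\in(-1,1)\times\mathcal V$ to minimize $\sup_{0\le u\le1}|C_{\rho,\nu}(u,\hat v)-\widehat C(u)|$ to within $1/n$.
3. Let $\widehat F_{jk}$ be the bridge function for $\hat\nu$ and the empirical marginal laws.
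4. With $\hat\tau_{jk}$ the sample Kendall's $\tau$, set $\widehat R_{jk}=\widehat F_{jk}^{-1}(\hat\tau_{jk})$ for $j\ne k$, or $0$ if this is undefined. Set $\widehat R_{jj}=1$.

**Theorem 4.** *In this setting, let the LMEC model be fixed and let $n\to\infty$. Then $\hat\rho\to R_{12}$ almost surely. If $R_{12}\ne0$, then also $\widehat{\boldsymbol R}\to\boldsymbol R$ almost surely.*

## 3 | EXAMPLES

**Example 1 (a spurious correlation).** Let $\boldsymbol Z=V\boldsymbol N$, where $\boldsymbol N$ is standard normal and $V>0$ is independent of $\boldsymbol N$ and nonconstant, as for a $t$ distribution. Then $R_{12}=0$. For two binary variables with a common cutoff $c\ne0$,

$$\tau_{12}=2\operatorname{cov}\{I(Z_1>c),I(Z_2>c)\}=2\operatorname{var}\{\Phi(-c/V)\}>0.$$

The estimator based on the Gaussian bridge function therefore converges to a positive value.

**Example 2 (proof of Theorem 3(b)).** Let $\mathbb P(W>s)=\min(1,s^{-\beta})$ with $\beta\in\{1,2\}$. By (4), for $x\ge1$,

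$$\mathbb P(Z_1>x,Z_2<0)=\frac{x^{-\beta}}{2\pi}\int_0^\alpha\sin^\beta\theta\,d\theta,\qquad S(x)=\frac{x^{-\beta}}{2\pi}\int_0^\pi\sin^\beta\theta\,d\theta .$$

Take $X_1=\max\{1/4-S(Z_1),0\}$ and $X_2=I(Z_2>0)$. Since $S(1)\ge1/4$ for both values of $\beta$, the law of $(X_1,X_2)$ depends only on the ratio of the two integrals. For $\beta=1$ this ratio is $(1-\cos\alpha)/2$, which equals $1/4$ at $\alpha=\pi/3$. For $\beta=2$ it is $(\alpha-\sin\alpha\cos\alpha)/\pi$, which is below $1/4$ at $\pi/3$ and equals $1/4$ at a larger angle. The two models have the same observed law, and their correlations are $1/2$ and approximately $0.40$.

**Example 3 (bounded support).** Let $W=1$, and consider a truncated–ordinal pair whose cutoffs all exceed $0.9$ in absolute value. At such cutoffs the integrand in (4) vanishes whenever $|\cos\theta|\le1/2$. All correlations in $[-1/2,1/2]$ then give the same observed law. Thus unbounded support cannot simply be dropped from Theorem 2.

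## 4 | DISCUSSION

For six of the ten pairings, the Gaussian assumption is not needed to identify the latent correlation: ellipticity with unbounded radial support is enough. For the other four, one suitably correlated continuous variable restores identification. In a multigroup analysis such as that of Liu *et al.* (2022), the results apply to each group separately, so the groups may have different generators.

Several questions remain. Theorem 4 gives no rate, and Step 2 of Algorithm 1 is an infinite-dimensional problem whose numerical solution we have not studied. The proof of Theorem 2 uses extreme thresholds, so useful rates may require restrictions on $\nu$. We have not determined when the generator is identified outside the conditions of Theorem 2(b). Finally, our truncated–binary counterexample uses a balanced binary variable, and we leave the unbalanced case open.

## REFERENCES

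Berestycki, H. and Nirenberg, L. (1991) On the method of moving planes and the sliding method. *Boletim da Sociedade Brasileira de Matemática*, 22, 1–37.

Cheng, C., Yang, H.-H. and Hsu, Y.-F. (2025) Identifiability of polychoric models with latent elliptical distributions. *Psychometrika*.

Derumigny, A. and Fermanian, J.-D. (2022) Identifiability and estimation of meta-elliptical copula generators. *Journal of Multivariate Analysis*, 190, 104962.

Dey, D. and Zipunnikov, V. (2022) Regression and dimension reduction for multivariate mixed-type data via semiparametric Gaussian copula. *arXiv:2205.06868*.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017) High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society: Series B*, 79, 405–421.

Göbler, K., Miloschewski, A., Drton, M. and Mukherjee, S. (2022) High-dimensional undirected graphical models for arbitrary mixed data. *arXiv:2211.11700*.

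Han, F. and Liu, H. (2017) Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli*, 23, 23–57.

Huang, M., Müller, C.L. and Gaynanova, I. (2021) latentcor: an R package for estimating latent correlations from mixed data types. *Journal of Open Source Software*, 6, 3634.

Jin, S. and Yang-Wallentin, F. (2017) Asymptotic robustness study of the polychoric correlation estimation. *Psychometrika*, 82, 67–85.

Joe, H. (1990) Multivariate concordance. *Journal of Multivariate Analysis*, 35, 12–30.

Kukuk, M. (1998) Analyzing ordered categorical data derived from elliptically symmetric distributions. *Tübinger Diskussionsbeiträge*, 156.

Lindskog, F., McNeil, A. and Schmock, U. (2003) Kendall's tau for elliptical distributions. In: *Credit Risk*. Heidelberg: Physica, pp. 149–156.

Liu, Y., Darville, T., Zheng, X. and Li, Q. (2022) Decomposition of variation of mixed variables by a latent mixed Gaussian copula model. *Biometrics*, doi:10.1111/biom.13660.

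Moss, J. and Grønneberg, S. (2023) Partial identification of latent correlations with ordinal data. *Psychometrika*, 88, 241–252.

Nasri, B.R. and Rémillard, B.N. (2023) Identifiability and inference for copula-based semiparametric models for random vectors with arbitrary marginal distributions. *arXiv:2301.13408*.

Nešlehová, J. (2007) On rank correlation measures for non-continuous random variables. *Journal of Multivariate Analysis*, 98, 544–567.

Owen, D.B. (1956) Tables for computing bivariate normal probabilities. *Annals of Mathematical Statistics*, 27, 1075–1090.

Plackett, R.L. (1954) A reduction formula for normal multivariate integrals. *Biometrika*, 41, 351–360.

Quan, X., Booth, J.G. and Wells, M.T. (2018) Rank-based approach for estimating correlations in mixed ordinal data. *arXiv:1809.06255*.

Yoon, G., Carroll, R.J. and Gaynanova, I. (2020) Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika*, 107, 609–625.

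## SUPPORTING INFORMATION

We write $(Z_1,Z_2)$ for the pair under study, with $\rho=\cos\alpha$ and $\sigma=\sin\alpha$. We view $Z_1$ and $Z_2$ as the projections of the planar point $W(\cos\Theta,\sin\Theta)$ on the directions at angles $0$ and $\alpha$. An unbounded connected open set meets every large circle about the origin, so it has positive probability. In particular, the wedge probability

$$A(x,y)=\mathbb P(Z_1>x,\ Z_2<y)$$

is strictly decreasing in $x$ and strictly increasing in $y$. It is also continuous.

Our polar treatment of wedges is in the tradition of Owen (1956), and (A2) below is an Abel-type inversion. The comparison of dilated models adapts the idea of the sliding method (Berestycki and Nirenberg, 1991).

### Web Appendix A: Bridge functions and wedge probabilities

**Proof of Proposition 1.** On the circle $W=s$, the events $Z_1>x$ and $Z_2>y$ are arcs centered at $0$ and $\alpha$. They are nested at $\alpha=0$. As $\alpha$ increases, their angular overlap decreases at unit rate when the lines $Z_1=x$ and $Z_2=y$ cross inside the circle, and is constant otherwise. The crossing point has squared norm $(x^2-2xy\cos\alpha+y^2)/\sin^2\alpha$. Integrating over the angle and over $s$ gives (4).

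Next, $\operatorname{sign}(X_j'-X_j)=I(X_j'>X_j)+I(X_j'\ge X_j)-1$, and the two indicators have total expectation one. Let $\tau(\rho,\rho')$ be the expected product of signs when $\boldsymbol X$ and $\boldsymbol X'$ have latent correlations $\rho$ and $\rho'$. Expanding the product gives

$$\tau(\rho,\rho')=\sum_{e,e'}\mathbb E_\rho\,G_{\rho'}\{a_j^e(Z_j),a_k^{e'}(Z_k)\}-1,$$

which proves (3). Since $h_j$ and $h_k$ are nonconstant, at least one of the four terms always has two finite arguments. By (4), $\tau(\rho,\rho')$ is strictly increasing in $\rho'$, and Lipschitz in $\arccos\rho'$ uniformly in $\rho$. It is also symmetric in its arguments. Hence $F_{jk}(\rho)=\tau(\rho,\rho)$ is continuous and strictly increasing. ∎

For $0\le\rho<1$, put

$$t_1=\frac{\rho x-y}{\sigma},\qquad t_2=\frac{x-\rho y}{\sigma},\qquad r=(x^2+t_1^2)^{1/2}=(y^2+t_2^2)^{1/2}.$$

Thus $r$ is the distance from the origin to the vertex of the wedge.

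**Lemma 1.** *(a) If $t_1,t_2>0$, then*

$$A(x,y)=\frac1{2\pi}\int_{s>r}\Big(\alpha-\arcsin\frac xs+\arcsin\frac ys\Big)\nu(ds), \tag{A1}$$

$$A(x,y)=\frac1\pi\int_r^\infty S(s)\Big(\frac{xt_1}{s^2-x^2}-\frac{yt_2}{s^2-y^2}\Big)\frac{ds}{\sqrt{s^2-r^2}}. \tag{A2}$$

*(b) Let $\rho>0$, $x>0$, and $x\ge2|y|/\rho$. Replacing $\nu$ by a generator whose function $S$ is no larger on $[x,\infty)$ does not increase $A(x,y)$.*

*(c) For fixed $r>0$, the probability $A(\sigma r,0)$ is nondecreasing in $\alpha\in(0,\pi/2]$, and equals $S(r)/2$ at $\alpha=\pi/2$.*

*Proof.* (a) Because $t_1,t_2>0$, both edges lead away from the origin, and the vertex is the point of the closed wedge nearest to the origin. A circle of radius $s>r$ crosses the edges at the polar angles $-\arccos(x/s)$ and $\alpha-\arccos(y/s)$. Their difference is the integrand in (A1). It vanishes at $s=r$, so $\alpha=\arcsin(x/r)-\arcsin(y/r)$.

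By (2) and Fubini's theorem, it suffices to prove (A2) when $\nu$ is a point mass at $w$. Both sides vanish if $w\le r$. For $w>r$, $t>0$, and $b^2+t^2=r^2$, we claim that

$$\frac2\pi\int_r^w\arccos\Big(\frac sw\Big)\frac{bt\,ds}{(s^2-b^2)\sqrt{s^2-r^2}}=\arcsin\frac br-\arcsin\frac bw .$$

Both sides tend to zero as $w\downarrow r$. After substituting $z=s^2$, the derivative of the left side in $w$ is

$$\frac{bt}{\pi w}\int_{r^2}^{w^2}\frac{dz}{(z-b^2)\sqrt{(z-r^2)(w^2-z)}}=\frac{bt}{w\sqrt{(r^2-b^2)(w^2-b^2)}}=\frac{b}{w\sqrt{w^2-b^2}},$$

which is the derivative of the right side. Subtracting the identity for $(b,t)=(y,t_2)$ from that for $(x,t_1)$, and using (A1), gives (A2).

(b) Here $t_1,t_2>0$ and $r\ge x$, so it suffices that the kernel in (A2) be nonnegative. This is clear for $y\le0$. For $0<y\le\rho x/2$, we have $xt_1\ge\rho x^2/(2\sigma)\ge yt_2$ and $s^2-x^2<s^2-y^2$.

(c) Rotate the wedges so that their lines $Z_2=0$ coincide. They then share a vertex and an edge, and have opening angle $\alpha$, so they are nested. ∎

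For each $s$, the integrand in (A1), extended by zero to $s\le r$, is Lipschitz along any closed segment in $\{t_1,t_2>0\}$, uniformly in $s$. It is differentiable except at the at most two points where $r=s$. Hence $A$ is Lipschitz along the segment, and the chain rule holds almost everywhere on it with

$$\partial_yA=\frac1{2\pi}\int_{s>r}\frac{\nu(ds)}{\sqrt{s^2-y^2}},\qquad -\partial_xA=\frac1{2\pi}\int_{s>r}\frac{\nu(ds)}{\sqrt{s^2-x^2}}. \tag{A3}$$

Let $m(x,y)$ be the ratio of the first expression to the second. It is a weighted mean of $\{(s^2-x^2)/(s^2-y^2)\}^{1/2}$ over $s>r$. Therefore

$$t_1/t_2\le m(x,y)\le1\qquad\text{when }x>|y|. \tag{A4}$$

We also write $\Gamma(x)=(2\pi)^{-1}\int_{s>x}s^{-1}\nu(ds)$, which is positive.

**Lemma 2.** *Fix $y_1<y_2$ and put $d=y_2-y_1$. Assume that $\rho>0$, or that $\rho=0$ and $y_2<0$. For all large $x$, there is a unique $Tx\in[x-d,x)$ with $A(Tx,y_1)=A(x,y_2)$, and*

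$$d\inf m\le x-Tx\le d\sup m, \tag{A5}$$

*where the infimum and supremum are over $[x-d,x]\times[y_1,y_2]$. If $\rho>0$, then for fixed $y$ and all large $x$,*

$$\rho d/2\le x-Tx\le d,\qquad A(x+|y|,0)\le A(x,y)\le A(x-|y|,0). \tag{A6}$$

*Proof.* Consider a segment on which $y$ increases and $dx/dy=\lambda$. By (A3), $A$ is nondecreasing along it if $m\ge\lambda$ throughout, and nonincreasing if $m\le\lambda$ throughout. Taking $\lambda=1$ gives $A(x,y_1)<A(x,y_2)\le A(x-d,y_1)$, so $Tx$ exists and is unique. The same choice gives the second part of (A6). Segments ending at $(x,y_2)$ with $\lambda=\inf m$ and $\lambda=\sup m$ give (A5). The first part of (A6) follows from (A4), since $t_1/t_2\to\rho$ uniformly for bounded $y$. ∎

### Web Appendix B: Proof of Theorem 2

Tildes refer to the second model. The map $\psi=\widetilde S^{-1}\circ S$ is an odd increasing homeomorphism of $\mathbb R$. If $c$ is a cutoff of $X_j$, then $\{Z_j>c\}$ is almost surely the event that $X_j$ lies in a certain upper half-line. That event has probability $S(c)$, so in the second model it is almost surely $\{\widetilde Z_j>\psi(c)\}$. Consequently,

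$$A(x,y)=\widetilde A\{\psi(x),\psi(y)\} \tag{B1}$$

for every cutoff $x$ of $X_j$ and every cutoff $y$ of $X_k$.

If $X_j$ is continuous and $X_k$ is balanced binary, then $A(0,0)=\alpha/(2\pi)$ proves (a). If $X_j$ is continuous and $X_k$ has a cutoff $y\ne0$, central symmetry gives

$$A(x,-y)=S(y)-S(-x)+A(-x,y).$$

Thus (B1) holds at both $y$ and $-y$, for every real $x$.

In all remaining cases of (a), we therefore have $y_1<y_2$ such that (B1) holds at $y_1$ and $y_2$ for all large $x$. This property is preserved when the two models are exchanged, and when $Z_2$ and $\widetilde Z_2$ are both negated. Put $\tilde y_i=\psi(y_i)$. Whenever Lemma 2 applies to both models, (B1) gives

$$\psi(Tx)=\widetilde T\psi(x)\qquad\text{for all large }x. \tag{B2}$$

Below, $K$ denotes a constant that depends only on the two models and may change from line to line.

**Step 1: the correlations have the same sign.** If $\rho>0$ and $x$ is large, the wedge is a proper part of $\{Z_1>x,\,Z_2<\rho Z_1\}$. Hence $A(x,y_i)<S(x)/2$. The inequality is reversed if $\rho<0$. By (B1), $\rho\tilde\rho<0$ is impossible.

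By the symmetries above, it remains to exclude $\rho=0<\tilde\rho$. In that case $A(x,y_2)<S(x)/2=A(x,0)$, so $y_1<y_2<0$. Fix an integer $N$. By (B2), Lemma 1(c), and $\tilde\sigma<1$, for all large $x$,

$$A(T^Nx,y_1)\le\widetilde A\{\psi(x)-N\tilde d,0\}\le\frac12\widetilde S\Big\{\frac{\psi(x)-N\tilde d}{\tilde\sigma}\Big\}\le\frac12\widetilde S\{\psi(x)\}=A(x,0). \tag{B3}$$

On the other hand, when $\rho=0$, (A4) and (A5) give $x-Tx\ge d|y_2|/x$, and hence $x^2-(Tx)^2\ge d|y_2|$. Let $i_0=\lceil y_1^2/(d|y_2|)\rceil$. For $i_0\le i<N$, we have $(T^ix)^2+y_1^2\le x^2$. By (A3),

$$A(T^{i+1}x,y_1)-A(T^ix,y_1)=A(T^ix,y_2)-A(T^ix,y_1)\ge d\,\Gamma(x).$$

The increments with $i<i_0$ are nonnegative. Equation (A3) also gives $A(x,0)-A(x,y_1)\le2|y_1|\Gamma(x)$ for large $x$. Taking $N>i_0+2|y_1|/d$ contradicts (B3).

Thus either $\rho=\tilde\rho=0$, or we may assume that both are positive, as we do from now on.

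**Step 2: the latent scales are comparable.** For large $x'\le x$, choose $N\ge0$ with $T^{N+1}x<x'\le T^Nx$. By (A6) and (B2),

$$N\rho d/2\le x-x'\le(N+1)d,\qquad N\tilde\rho\tilde d/2\le\psi(x)-\psi(x')\le(N+1)\tilde d.$$

It follows that

$$K^{-1}(x-x')-K\le\psi(x)-\psi(x')\le K(x-x')+K. \tag{B4}$$

In particular, $c^*=\limsup_{x\to\infty}\psi(x)/x$ lies in $(0,\infty)$.

**Step 3: the correlations are equal.** Suppose that $\tilde\rho>\rho$, so that $\tilde\sigma<\sigma$. Take $c>c^*$. Then $\widetilde S(cs)\le\widetilde S\{\psi(s)\}=S(s)$ for large $s$. Apply Lemma 1(b), at correlation $\tilde\rho$, to the law of $\widetilde W/c$ and to $\nu$. Then use Lemma 1(c) to pass from $\tilde\rho$ to $\rho$. This gives

$$\widetilde A(cx,0)\le A(\sigma x/\tilde\sigma,0)\qquad\text{for large }x.$$

Combining this with (A6) and (B1),

$$A(x+K,0)\le A(x,y_1)=\widetilde A\{\psi(x),\tilde y_1\}\le\widetilde A\{\psi(x)-K,0\}\le A\Big[\frac{\sigma\{\psi(x)-K\}}{c\tilde\sigma},0\Big].$$

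Since $A(\cdot,0)$ is strictly decreasing, $\sigma\{\psi(x)-K\}\le c\tilde\sigma(x+K)$ for all large $x$. Hence $\sigma c^*\le\tilde\sigma c$. Letting $c\downarrow c^*$ gives $\sigma\le\tilde\sigma$, a contradiction. Exchanging the models completes the proof of (a).

For (b), we have $\rho=\tilde\rho\in(0,1)$, and $X_k$ has a nonzero cutoff. Rescale each generator so that this cutoff has absolute value one. Then

$$A(x,\pm1)=\widetilde A\{\psi(x),\pm1\}\qquad\text{for all real }x. \tag{B5}$$

We take $y_1=-1$ and $y_2=1$ in both models, and show that $\psi$ is the identity.

**Step 4: a sharper estimate of $x-Tx$.** The function $\kappa(\lambda)=(1-\sigma^2/\lambda^2)^{-1/2}$ decreases from $1/\rho$ to $1$ on $[1,\infty)$. Let $\Lambda\ge1$ be a random variable with

$$\mathbb P(\Lambda>\lambda)=\frac{\kappa(\lambda)-1}{1/\rho-1}.$$

The density of $\log\Lambda$ at $\log\lambda$ is proportional to $\lambda^{-2}\kappa(\lambda)^3$, so it is bounded and decreasing on $[0,\infty)$. A shift by $\delta$ therefore changes the law of $\log\Lambda$ by at most $K|\delta|$ in total variation. That is, for every measurable $\varphi$ with values in $[0,1]$,

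$$|\mathbb E\varphi(e^\delta\Lambda)-\mathbb E\varphi(\Lambda)|\le K|\delta|. \tag{B6}$$

Let $B(x)=A(x,1)-A(x,-1)$. This function is positive and nonincreasing, and $\widetilde B\circ\psi=B$ by (B5). For $x>0$, define

$$\varphi_x(\lambda)=\min\{1,B(\lambda x)/B(x)\},\qquad q(x)=\mathbb E\varphi_x(\Lambda)=\mathbb E B(\Lambda x)/B(x).$$

For $0<x'\le x$, we have $\varphi_{x'}(\lambda)\le\varphi_x(\lambda x'/x)$. By (B6),

$$q(x')\le q(x)+K\log(x/x'). \tag{B7}$$

Next, suppose that $\delta\ge0$, that $\psi(s)\le cs$ for all $s\ge e^{-\delta}x$, and that $\psi(x)\ge e^{-\delta}cx$. Then $\Lambda\psi(x)\ge\psi(e^{-\delta}\Lambda x)$, so $\widetilde B\{\Lambda\psi(x)\}\le B(e^{-\delta}\Lambda x)$. Under these conditions, (B6) gives

$$\tilde q\{\psi(x)\}\le q(x)+K\delta. \tag{B8}$$

We now relate $m$ to $q$. All $o(1)$ terms refer to $x\to\infty$ and are uniform in $|y|\le1$. For such $y$ we have $|\sigma r-x|\le1$. Uniformly in $s>r$,

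$$(s^2-y^2)^{-1/2}=\frac{1+o(1)}{s},\qquad (s^2-x^2)^{-1/2}=\frac{\{1+o(1)\}\,\kappa(s/r)}{s}.$$

Since $\kappa(s/r)=1/\rho-(1/\rho-1)\mathbb P(\Lambda r<s)$, (A3) yields

$$m(x,y)=M\Big\{\frac{\mathbb E\,\Gamma(\Lambda r)}{\Gamma(r)}\Big\}+o(1),\qquad M(z)=\frac{\rho}{1-(1-\rho)z}.$$

The function $M$ is increasing and Lipschitz on $[0,1]$.

Integrating (A3) over $y\in[-1,1]$ shows that $\{1-o(1)\}B(\sigma s+1)\le2\Gamma(s)\le B(\sigma s-1)$ as $s\to\infty$. Using $|\sigma r-x|\le1$ and $\Lambda\ge1$, we get, uniformly in $\Lambda$,

$$\{1-o(1)\}\frac{B\{\Lambda(x+2)\}}{B(x-2)}\le\frac{\Gamma(\Lambda r)}{\Gamma(r)}\le\{1+o(1)\}\frac{B\{\Lambda(x-2)\}}{B(x+2)}.$$

The middle ratio is also at most one. Taking expectations and applying (B6) to $\varphi_{x-2}$ and $\varphi_{x+2}$ gives

$$M\{q(x-2)\}-o(1)\le m(x,y)\le M\{q(x+2)\}+o(1).$$

Let $x_i=T^ix_0$ and $\ell=\lceil4/\rho\rceil$. While $x_i$ is large, each step has length in $[\rho,2]$, so $\ell$ steps cover a distance in $[4,2\ell]$. By (A5) and (B7),

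$$2M\{q(x_{i+\ell})\}-o(1)\le x_i-x_{i+1}\le2M\{q(x_{i-\ell})\}+o(1) \tag{B9}$$

as $x_i\to\infty$, where the upper bound is for $i\ge\ell$. The same bounds hold in the second model, with $\tilde q$ and the sequence $\psi(x_i)$.

**Step 5: $\psi(x)/x\to1$.** Fix a small $\eta>0$; the constants $K$ do not depend on it. Let $x_0\to\infty$ along a sequence with $\psi(x_0)/x_0\to c^*$. Let $N$ be the first index with $x_N\le(1-\eta)x_0$. Then $x_N=(1-\eta)x_0+O(1)$ and $N\le\eta x_0/\rho+1$.

By (B4), $\psi(x_i)/x_i\ge c^*-K\eta-o(1)$ for $0\le i\le N$. For large $x_0$, (B8) therefore applies at each such $x_i$, with $c=c^*e^\eta$ and $\delta=K\eta$. We use the upper bound in (B9) for the second model, then (B8), and then the lower bound in (B9) for the first model. For $2\ell\le i<N$, this gives

$$\psi(x_i)-\psi(x_{i+1})\le2M\{q(x_{i-\ell})\}+K\eta+o(1)\le x_{i-2\ell}-x_{i-2\ell+1}+K\eta+o(1),$$

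uniformly in $i$. Each of the first $2\ell$ increments is at most $2$. Summing,

$$\psi(x_0)-\psi(x_N)\le x_0-x_N+N\{K\eta+o(1)\}+4\ell.$$

After division by $x_0$, the left side has lower limit at least $c^*-c^*(1-\eta)=c^*\eta$. The right side has upper limit at most $\eta+K\eta^2$. Letting $\eta\downarrow0$ gives $c^*\le1$. Exchanging the models gives $\limsup_{x\to\infty}\psi^{-1}(x)/x\le1$. Hence $\psi(x)/x\to1$.

**Step 6: $\psi(x)=x$ for $x\ge2/\rho$.** Suppose that $\psi(x)>x$ for some $x\ge2/\rho$. By Step 5, $\psi(x)/x$ attains a maximum $c>1$ on $[2/\rho,\infty)$, say at $x_*$. Then $\widetilde S(cs)\le S(s)$ for $s\ge x_*$. By (B5) and Lemma 1(b), applied at the point $(x_*,1/c)$,

$$A(x_*,1)=\widetilde A(cx_*,1)\le A(x_*,1/c)<A(x_*,1).$$

This is impossible, so $\widetilde S\le S$ on $[2/\rho,\infty)$. Exchanging the models gives equality there.

**Step 7: extension to the whole line.** Suppose that $S=\widetilde S$ on $[a,\infty)$, where $a>0$. For $x\ge0$ and $y=-1$, we have $t_1\ge1$ and $t_2>0$, so $r^2\ge x^2+1$. If $x^2+1\ge a^2$, then (A2) and (B5) give

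$$\widetilde A(x,-1)=A(x,-1)=\widetilde A\{\psi(x),-1\},$$

and hence $\psi(x)=x$. We may therefore replace $a^2$ by $\max(a^2-1,0)$. Starting from $a=2/\rho$, finitely many repetitions give $S=\widetilde S$ on $[0,\infty)$. Thus the rescaled generators are equal, which proves (b).

Finally, a bridge function depends only on the family of copulas and on the two marginal laws. Under the assumptions of (c), the two models therefore have the same bridge functions and the same values of Kendall's $\tau$. Proposition 1 gives $\boldsymbol R=\widetilde{\boldsymbol R}$. ∎

### Web Appendix C: Proof of Theorem 3(a)

An *index* $i$ consists of a nonempty set $J\subseteq\{1,\dots,p\}$ and one cutoff $c_j$ for each $j\in J$. Let $\boldsymbol R_{0,J}$ be the corresponding principal submatrix of $\boldsymbol R_0$. Put

$$\boldsymbol\lambda=\boldsymbol R_{0,J}^{-1}\boldsymbol c,\qquad r_i=(\boldsymbol c^T\boldsymbol R_{0,J}^{-1}\boldsymbol c)^{1/2}.$$

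Each coordinate of $\boldsymbol\lambda$ is a nonzero linear form in the cutoffs. The $r_i^2$ are distinct polynomials, because each contains the squares of exactly the cutoffs in its index. For almost all cutoffs, therefore, every $\lambda_j$ is nonzero and the indices can be numbered so that $0<r_1<\dots<r_L$.

Define the open convex sets

$$E_i=\{\boldsymbol z\in\mathbb R^p:\lambda_j(z_j-c_j)>0\text{ for all }j\in J\},$$

and put $E_0=\mathbb R^p$, $r_0=0$, and $r_{L+1}=\infty$. Up to null sets, the indicator of $E_i$ is $\pm\prod_{j\in J}I(z_j>c_j)$ plus a fixed linear combination of such products over proper subsets of $J$. By induction on $|J|$, the probabilities $\mathbb P(\boldsymbol Z\in E_i)$ determine the law of $\boldsymbol X$.

Write $\|\boldsymbol z\|^2=\boldsymbol z^T\boldsymbol R_0^{-1}\boldsymbol z$, and extend $\boldsymbol\lambda$ by zeros outside $J$. For $i\ge1$ and $\boldsymbol z\in E_i$, the Cauchy–Schwarz inequality gives $r_i^2<\boldsymbol\lambda^T\boldsymbol z\le r_i\|\boldsymbol z\|$. The boundary point $\boldsymbol R_0\boldsymbol\lambda$ has norm $r_i$, and $E_i$ is connected and unbounded. Hence, for $s>0$,

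$$\mathbb P(s\boldsymbol R_0^{1/2}\boldsymbol U\in E_i)>0\quad\text{if and only if}\quad s>r_i.$$

For $0\le l\le L$, choose a smooth probability density $b_l$ with compact support in $(r_l,r_{l+1})$. Keeping the sets $E_i$ fixed, define

$$Q_{il}(\boldsymbol R)=\int\mathbb P(s\boldsymbol R^{1/2}\boldsymbol U\in E_i)\,b_l(s)\,ds,\qquad 0\le i,l\le L.$$

The matrix $\boldsymbol Q(\boldsymbol R_0)$ is triangular with positive diagonal. Since $\boldsymbol Q$ is continuous in $\boldsymbol R$, it is invertible near $\boldsymbol R_0$.

Let $\boldsymbol g(\boldsymbol R)$ be the vector of $N(\boldsymbol 0,\boldsymbol R)$ probabilities of $E_0,\dots,E_L$, and set

$$\boldsymbol w=\boldsymbol Q(\boldsymbol R)^{-1}\{\boldsymbol g(\boldsymbol R_0)-\boldsymbol g(\boldsymbol R)\}.$$

The equation for $E_0$ gives $\sum_lw_l=0$, and $\boldsymbol w\to\boldsymbol 0$ as $\boldsymbol R\to\boldsymbol R_0$. For $\boldsymbol R$ near $\boldsymbol R_0$, adding $\sum_lw_lb_l$ to the $\chi_p$ density therefore gives a smooth positive probability density on $(0,\infty)$. With this density for $\xi$ and with matrix $\boldsymbol R$, the sets $E_i$ have probabilities $\boldsymbol g(\boldsymbol R)+\boldsymbol Q(\boldsymbol R)\boldsymbol w=\boldsymbol g(\boldsymbol R_0)$. ∎

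### Web Appendix D: Proof of Theorem 4

Write $(\rho_n,\nu_n)$ for the fitted values and $(\rho,\nu)$ for the true ones. By central symmetry, $C_{\rho,\nu}(u,v)=G_\rho\{S^{-1}(u),S^{-1}(v)\}$. The Glivenko–Cantelli theorem shows that, almost surely, $\hat v\to v$ and $\widehat C\to C_{\rho,\nu}(\cdot,v)$ uniformly. Copulas are 1-Lipschitz in each argument, so the definition of the estimator gives

$$C_{\rho_n,\nu_n}(\cdot,v)\to C_{\rho,\nu}(\cdot,v)\quad\text{uniformly}.$$

By central symmetry, the same holds at $1-v$. Rescale the generators so that $S_n(1)=S(1)=\min(v,1-v)$, and let $Y=I(Z_2>-1)+I(Z_2>1)$. Then the law of $(S_n(Z_1),Y)$ under the $n$th fitted model converges to the true law of $(S(Z_1),Y)$.

*Tightness.* Under any generator and any correlation, conditioning on $W$ gives, for $x>0$,

$$\mathbb P(Z_1>x,|Z_2|<1)\le1/x,\qquad \mathbb P(|Z_1|<x,Z_2>1)\le x.$$

Fix $u\in(0,1/2)$ and take $x=S_n^{-1}(u)$ in the $n$th fitted model. Both probabilities converge to their true counterparts, which are positive. Hence $S_n^{-1}(u)$ stays bounded away from $0$ and $\infty$. The fitted laws of $|Z_1|=W|\cos\Theta|$ are therefore tight in $(0,\infty)$, and so are the $\nu_n$.

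*Identification of the limit.* Let $(\rho',\nu')$ be a subsequential limit, with $\rho'\in[-1,1]$. Its survival function $S'$ is continuous, so $S_n\to S'$ uniformly along the subsequence. Thus $(S'(Z_1),Y)$ under the limit model has the true law of $(S(Z_1),Y)$. In particular, for every $u>0$, both $Z_2>1$ and $Z_2<-1$ have positive probability on $\{S'(Z_1)<u\}$.

This excludes $\rho'=\pm1$. It also excludes bounded support for $\nu'$, since the caps $\{S'(Z_1)<u\}$ of the smallest disc carrying the law would shrink to one point as $u\downarrow0$. Hence $(\rho',\nu')\in(-1,1)\times\mathcal V$.

Theorem 2, applied to the continuous–ordinal pair $(-S(Z_1),Y)$, gives $\rho'=\rho$. If $\rho\ne0$, it also gives $\nu'=\nu$, because $S'(1)=S(1)$ fixes the scale. Thus $\rho_n\to\rho$, and $\nu_n\to\nu$ weakly when $\rho\ne0$.

*Convergence of the bridge functions.* Assume that $\rho\ne0$, and fix $\gamma\in(-1,1)$. On the probability scale, (3) reads

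$$F_{jk}(\gamma)=\sum_{e,e'}\int C_{\gamma,\nu}\{b_j^e(u),b_k^{e'}(u')\}\,dC_{\gamma,\nu}(u,u')-1,\qquad b_j^\pm=S\circ a_j^\pm\circ S^{-1}.$$

The functions $b_j^\pm$ are monotone. For all but countably many $u$, their values are the nearest points on either side of $u$, possibly $u$ itself, in the closure of $\{\mathbb P(X_j>z):z\in\mathbb R\}$. By the Glivenko–Cantelli theorem, the empirical version of this set converges to it in Hausdorff distance. Hence $\hat b_j^\pm\to b_j^\pm$ except possibly at countably many points. Also, $C_{\gamma,\nu_n}\to C_{\gamma,\nu}$ uniformly.

Copulas are Lipschitz and have uniform margins. Replacing the integrands in $\widehat F_{jk}(\gamma)$ by their population versions therefore changes it by $o(1)$. These population integrands are bounded and are continuous outside countably many horizontal and vertical lines, which have probability zero. Weak convergence now gives $\widehat F_{jk}(\gamma)\to F_{jk}(\gamma)$.

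By the strong law for U-statistics, $\hat\tau_{jk}\to F_{jk}(R_{jk})$ almost surely. For every small $\varepsilon>0$, we therefore eventually have

$$\widehat F_{jk}(R_{jk}-\varepsilon)<\hat\tau_{jk}<\widehat F_{jk}(R_{jk}+\varepsilon).$$

The empirical margins are eventually nondegenerate, so $\widehat F_{jk}$ is continuous and strictly increasing by Proposition 1. Hence $\widehat F_{jk}^{-1}(\hat\tau_{jk})$ is eventually defined and lies within $\varepsilon$ of $R_{jk}$. ∎
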